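# Measurement-based routing without messages: near-optimal convergence time, independent of network size, under bounded link sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how quickly $n$ source–destination pairs can balance their traffic over pre-established paths when each pair observes one noisy number per period: the total cost of the links on its own paths. The link costs are unknown, fixed, bounded and convex. A parameter $\Delta$ bounds the number of paths and links per pair, the number of pairs per link, and the ratio between demands. The pairs share the static configuration, a clock and a source of random numbers, but exchange no messages. We give an algorithm whose expected excess cost per pair after $T$ periods is $(\Delta\log T)^{O(1)}/\sqrt T$, whatever the value of $n$. It needs neither smoothness nor strong convexity. Its cumulative excess cost per pair can be made $(\Delta\log T)^{O(1)}T^{2/3}$. For fixed $\Delta\ge4$, both bounds are worst-case optimal up to logarithmic factors, even for a central controller that sees every measurement.

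*Keywords:* Load balancing; Stochastic approximation; Decentralized optimization; Minimax rates

## 1. Introduction

The cost of loading a link depends on cross traffic, buffers and packet statistics, and an operator rarely has a formula for it. Measurement-based routing algorithms therefore try out traffic assignments and observe the result [1]. Each observation occupies the network for a period, so the number of periods determines how fast such an algorithm is.

Güven, La, Shayman and Bhattacharjee [2] applied simultaneous perturbation stochastic approximation (SPSA) [3] to this problem. In their scheme all source–destination (SD) pairs perturb their rates at once, and each sees only its *partial cost*, the sum of the costs of its own links. Their aim was to save measurement time and to do without a coordination protocol. Their analysis is asymptotic. It leaves open how many periods are needed, whether that number must grow with the network, and how much is lost by not communicating.

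Existing methods offer only part of what is wanted. Gradient estimates can be formed locally, but their guarantees for convex costs require order $\epsilon^{-4}$ periods to reach accuracy $\epsilon$, or $\epsilon^{-3}$ for smooth costs. Centralized methods achieve $\epsilon^{-2}$, multiplied by a polynomial in the total number of paths.

In this paper we show that, when link sharing is bounded and demands are comparable, $\epsilon^{-2}\,\mathrm{polylog}(1/\epsilon)$ periods suffice to reach expected excess cost $\epsilon$ per pair, in a network of any size and with no messages. To our knowledge, a size-independent bound of this order from partial costs was not previously available even with a central controller.

The objective and the measurements are those of [2], with the following differences in the model. We do not require differentiable costs. On the other hand, we assume a common clock, common random numbers and knowledge of the paths and demands of other pairs, none of which SPSA needs.

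The algorithm rests on two observations. First, by convexity, a pair that dithers its rates raises the mean cost seen by its neighbors, and so can signal to them. Signalling through payoffs is familiar from multiplayer bandits [13,14]. Here the signal may be arbitrarily weak, but only on links that are nearly linear, and those links need little coordination. Sampling the links as in randomized multilevel Monte Carlo [15] balances these two effects.

Second, the cost of one link cannot in general be recovered from partial costs, but it can be recovered up to an analytic function. The averaging that does this resembles marginal integration for additive models [16]. It lets us fit a convex model with small *relative* error from polylogarithmically many probes per link. Each minimization of the model removes a constant fraction of the excess cost, as in scaling and iterative refinement methods for known objectives [17,18].

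Section 2 gives the model and reviews earlier rates. Section 3 presents the algorithm and the main results, Section 4 discusses implementation, and Section 5 concludes. The proofs are in the appendices.

## 2. The optimization problem

### 2.1. The routing model

There are $n$ SD pairs. Pair $s$ has a demand $r_s$ and a set $P_s$ of paths, each path being a set of links. Let $L^s$ be the union of these paths. The pair chooses a rate vector in
$$\Theta_s=\Big\{x_s\ge0:\ \sum_{p\in P_s}x_{sp}=r_s\Big\}.$$
Put $\Theta=\prod_s\Theta_s$. The load of link $l$ is $x^l=\sum_s\sum_{p\in P_s:\,l\in p}x_{sp}$. The total and partial costs are
$$C(x)=\sum_lC_l(x^l),\qquad \Lambda_s(x)=\sum_{l\in L^s}C_l(x^l),$$
and $C^*=\min_\Theta C$. In period $t$ the pairs use rates $x(t)\in\Theta$, and pair $s$ observes
$$y_s(t)=\Lambda_s(x(t))+\mu_s(t).$$

We assume the following, for a known integer $\Delta\ge2$.

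**A1.** Each $C_l$ is convex and continuous, with values in $[0,1]$, on the interval of feasible loads.

**A2.** For every $s$, we have $|P_s|\le\Delta$, $|L^s|\le\Delta$ and $1/\Delta\le r_s\le1$. Each link lies in at most $\Delta$ of the sets $L^s$.

**A3.** Given the history up to and including the choice of $x(t)$, each $\mu_s(t)$ has mean zero and variance at most one. The noise may be correlated across pairs.

The *static data* are the paths and demands. In each period all pairs see the same fresh random numbers, which are independent of the past. An algorithm is *message-free* if $x_s(t)$ and the final output $\hat x_s$ depend only on the static data, the horizon, the time, the random numbers so far, and the earlier observations of pair $s$.

### 2.2. Stochastic approximation and its alternatives

With $T$ noisy function values, gradient estimation gives error of order $T^{-1/4}$ for Lipschitz convex costs [4] and $T^{-1/3}$ for smooth ones [5]. An analysis that uses only the bias and variance of the usual estimates cannot improve the latter exponent [6].

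Payoff-based learning in games [7] attains squared error of order $T^{-1/2}$ under smoothness and strong monotonicity [8]. Routing need not be strongly monotone even when all link costs are strongly convex, because different assignments can produce the same loads. The cooperative method of [9] has agents exchange measurements.

Centralized bandit convex optimization attains $T^{-1/2}$ for general convex costs [10]. The bounds of [11,12] carry a factor $d^{3/2}$ in dimension $d$, and here $d$ grows linearly with $n$.

## 3. Optimal routing without messages

### 3.1. Notation

Fix an integer $J\ge1$ and put $\alpha=2^{-J}$. The letter $K$ denotes a quantity at most $(\Delta J)^{O(1)}$, with an absolute exponent. It may change from line to line, and it never depends on $n$.

Pair $s$ *controls* link $l$ if some, but not all, of its paths contain $l$. Let $S_l$ be the set of controllers and $r^l=\sum_{s\in S_l}r_s$. A link without controllers has constant load. For any other link define
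$$z_l(x)=\frac1{r^l}\sum_{s\in S_l}\ \sum_{p\in P_s:\,l\in p}x_{sp}\in[0,1].$$

Links $l,l'$ are *parallel* if $z_{l'}=z_l$ or $z_{l'}=1-z_l$ identically. Parallel links have the same controllers. We keep one representative $l$ of each class and designate one of its controllers as its *leader*. Sums over $l$ now range over representatives.

Write the total cost of the class as a function of $z_l$, and subtract its chord over $[0,1]$. The result $f_l$ is convex and vanishes at $0$ and $1$. Put $\delta_l=-\min f_l\le\Delta$. Up to an additive constant, which we ignore,
$$C(x)=\sum_sb_s^*\cdot x_s+\sum_lf_l(z_l(x)),\qquad |b^*_{sp}|\le\Delta^2. \tag{1}$$

Let $x^0$ split every demand evenly, and put $\Theta^\alpha=(1-\alpha)\Theta+\alpha x^0$. On this set $x_{sp}\ge\alpha/\Delta^2$ and
$$z_l(x)\in I:=[\alpha/\Delta,\,1-\alpha/\Delta].$$
Since $C-C^*\le\Delta n$, convexity gives $\min_{\Theta^\alpha}C\le C^*+\alpha\Delta n$.

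For $s\in S_l$, let $\xi_{sl}(\theta)$ spread $\theta r_s$ evenly over the paths of $s$ that contain $l$, and the rest of its demand evenly over its other paths.

### 3.2. Measurement process

**Readings.** Two pairs are *neighbors* if their link sets meet. A pair has at most $\Delta^2$ neighbors, including itself.

In a *reading* by $s$ with accuracy $a\le1$, the neighbors of $s$ draw their rates afresh in each period from a fixed joint distribution, and $s$ estimates the mean of $\Lambda_s$. It takes the median of $O(J)$ averages, each over $\lceil8(\Delta^2+1)/a^2\rceil$ periods, and clips the result to $[0,\Delta]$. The reading *fails* if its error exceeds $a$. By Chebyshev's inequality, each average errs by more than $a$ with conditional probability at most $1/8$. By Azuma's inequality, the reading fails with conditional probability at most $\alpha^5$.

Color the pairs in advance with $\Delta^4$ colors, so that pairs of the same color have no common neighbor. The colors take turns. Then all pairs can complete a reading within $Ka^{-2}$ periods. Every operation below is padded to a fixed number of readings, so the timetable does not depend on the observations.

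A pair is *faulty* if any of its readings during the algorithm fails. A link is *sound* if none of its controllers is faulty. Each pair will take at most $K\alpha^{-2}$ readings, so
$$\Pr(s\text{ is faulty})\le K\alpha^3. \tag{2}$$

**Signals.** Distinct controllers $s',s$ of a link $l$ have the following *channel* from $s'$ to $s$. Put $M=2\Delta^2$, so that $r_{s'}/r^l\ge2/M$. In each period draw $i$ uniformly from $\{1,\dots,M-1\}$. The controllers other than $s'$ use $\xi_{\cdot l}(\theta)$, with $\theta$ chosen so that together they contribute $\min\{(i-1)/M,\,1-r_{s'}/r^l\}$ to $z_l$. The remaining neighbors of $s$ split evenly.

By choosing its own $\theta$, the sender can make $z_l$ equal to $(i-1)/M$, $i/M$ or $(i+1)/M$. To send 0 it chooses the middle value. To send 1 it chooses either outer value with equal probability. Let $\gamma$ be the mean of $\Lambda_s$ under symbol 1 minus its mean under symbol 0.

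**Lemma 1.** *We have $\gamma\ge\delta_l/(4\Delta^4)$.*

The receiver calibrates the channel by reading both means with accuracy $\alpha/8$. The *level* of the channel is the least $j\in\{0,\dots,J\}$ for which the estimated difference is at least $2^{-j}$, or $\infty$ if there is none. On a channel of level at most $j$, one reading of accuracy $2^{-j}/8$ conveys one bit: the receiver picks the nearer calibrated value.

The level $j_l$ of a link is the largest level of a channel of $l$ to or from its leader, or $0$ if the link has only one controller. The controllers agree on it as follows, using accuracy $\alpha/8$. Each reports to the leader the level of its channel from the leader. The leader sets $j_l=\infty$ if one of its own incoming channels has infinite level, and otherwise computes the maximum. It then announces $j_l$. A controller whose channel from the leader has infinite level sets $j_l=\infty$ without listening.

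We write $j_l$ for the leader's value and call the link *active* if $j_l<\infty$. On a sound link all controllers agree, and
$$\delta_l\le D_l:=12\Delta^4\max\{2^{-j_l},\alpha\}. \tag{3}$$
This is immediate for $j_l=0$. Otherwise some channel has $\gamma\le3\max\{2^{-j_l},\alpha\}$, and Lemma 1 applies.

**Probes.** Let $o$ be the leader of $l$. Let $V$ be the space of rate changes of the neighbors of $o$ that preserve every demand and the load of $l$. Set
$$\tau=\sqrt{2\ln(4\Delta^4/\alpha)},\qquad \sigma=\frac1{\tau\Delta^2},\qquad \rho=\frac{\sigma}{20\Delta}.$$
In each period draw a standard Gaussian vector $G$ on $V$, and replace it by $0$ if $\|G\|_\infty>\tau$. A *probe at $z\in I$* is a reading by $o$, with accuracy $\alpha/2$, under the rates
$$x_s=\begin{cases}\xi_{sl}(z)+\sigma z(1-z)G_s,&s\in S_l,\\ x_s^0+\sigma G_s,&s\text{ any other neighbor of }o.\end{cases}$$
These rates are feasible and give $z_l=z$. Only the controllers need to know $z$.

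For a number $B\ge1$, let $\mathcal A$ be the convex, symmetric set of smooth functions $R$ on $(0,1)$ such that
$$|R^{(i)}(z)|\le B\,i!\,\big(\rho z(1-z)\big)^{-i}\qquad\text{for all } i\ge0 \text{ and } z\in(0,1).$$

**Lemma 2.** *For a suitable $B=O(\Delta)$, each link has a function $R_l\in\mathcal A$ with the following property. A probe at $z$ that does not fail returns a value $F_l(z)$ with $|F_l(z)-f_l(z)-R_l(z)|\le\alpha$.*

**Test points.** Write $\partial_sN(x)=N(x)-N(x_s^0,x_{-s})$. Since $\partial_sC=\partial_s\Lambda_s$, pair $s$ can measure $\partial_sC(x)$ with two readings.

**Lemma 3.** *There are sets $X_s\subset\Theta^\alpha$ of at most $K$ points each, depending only on the static data and $\alpha$, such that every function*
$$N(x)=\sum_s\beta_s\cdot x_s+\sum_lN_l(z_l(x)),\qquad N_l\in2\mathcal A,$$
*satisfies*
$$\sup_{x\in\Theta^\alpha}|N(x)-N(x^0)|\le2\sum_s\sum_{x\in X_s}|\partial_sN(x)|+K\alpha n.$$

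### 3.3. A multilevel iteration

A bit on a link of level $j$ costs $K4^j$ periods, so a gradient method cannot consult every link in every iteration. We use the following form of stochastic mirror descent [20]. Its variables are held in memory and are not applied to the traffic.

A *block* is a variable $w$ stored by one pair. There are two kinds.

- A *Euclidean block* ranges over a compact convex subset of $[-K,K]^d$, where $d\le K$. It has $\|g\|_w=\|g\|_2$ and $\mathcal D(v,w)=\|v-w\|_2^2/2$.
- A *rate block* ranges over $\Theta_s^\alpha$ and starts at $x_s^0$. It has the logarithmic barrier geometry (see, e.g., [21]):
$$\|g\|_w^2=\sum_pw_p^2g_p^2,\qquad \mathcal D(v,w)=\sum_p\Big(\frac{v_p}{w_p}-1-\ln\frac{v_p}{w_p}\Big).$$

In iteration $k$, each block has a direction $g(k)=\sum_{j=0}^Jg_j(k)$, determined by the states of the pairs at the start of the iteration. We require two properties, with a fixed $K_0$ satisfying $1\le K_0\le K$.

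**M1.** $\|g_j(k)\|_{w(k)}\le K_02^{-j}$.

**M2.** If all links controlled by the owner are sound, the owner can obtain $g_j(k)$ from two rounds of $K$ bits on those of its links that have level $j$.

The pairs draw one common level $j$ with probability $q_j=4^{-j}/\sum_{i=0}^J4^{-i}$ and signal at that level. Each owner then computes
$$w(k+1)=\arg\min_v\Big\{\frac{\alpha}{4K_0}\,\frac{\langle g_j(k),v\rangle}{q_j}+\mathcal D(v,w(k))\Big\}, \tag{4}$$
using whatever it has decoded. A run consists of $\alpha^{-2}$ iterations and returns the average iterate. An iteration lasts $K\sum_jq_j4^j\le K$ periods on average. Define
$$\mathrm{Reg}(v)=\alpha^2\sum_k\langle g(k),w(k)-v\rangle .$$

**Lemma 4.** *Under M1 and M2, a Euclidean block satisfies $\mathbf E\max_v\mathrm{Reg}(v)\le K\alpha$. A rate block satisfies $\mathbf E\,\mathrm{Reg}(v)\le K\alpha$ for every $v\in\Theta_s^\alpha$ determined before the run.*

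Lemmas 1–4 are proved in Appendix I.

### 3.4. The routing algorithm

Put $m=\lceil\log_2(B/\alpha)\rceil$ and $\eta=\rho/(20000m^2)$. To *report* a vector $x\in\Theta^\alpha$ on link $l$, the controllers signal their rounded rates to the leader. The leader obtains a point $\tilde z$ of a fixed finite grid in $I$ with $|\tilde z-z_l(x)|\le\alpha^2/\Delta$. This takes $K$ bits.

Initially the pairs determine the link levels and set $\hat x=x^0$. Each pair also obtains estimates $Y_{s,x}$ of $\partial_sC(x)$ for $x\in X_s$, with accuracy $\alpha$. They then repeat the following stage $4J$ times.

**Step 1 (probe).** On each active link, report $\hat x$, and let the leader signal $\tilde z$ back. Let $Z_l\subset I$ consist of:

- the endpoints of $I$;
- the points $\tilde z\pm\alpha^2((1+\eta)^i-1)$, $i\ge0$, that lie in $I$;
- the values $z_l(x)$ and $z_l(x_s^0,x_{-s})$, for $s\in S_l$ and $x\in X_s$.

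Then $|Z_l|\le K$. Probe at every point of $Z_l$.

The leader forms the set $\mathcal K_l$ of convex functions $h:[0,1]\to[-D_l,0]$ that are linear between consecutive points of $Z_l\cup\{0,1\}$ and satisfy
$$\max_{Z_l}|h+R-F_l|\le\alpha\quad\text{for some }R\in\mathcal A. \tag{5}$$
This set is convex, and it is compact by the Arzelà–Ascoli theorem. If it is empty, or if the link is inactive, put $\mathcal K_l=\{0\}$.

**Step 2 (fit).** For $|b_{sp}|\le\Delta^2$ and $h_l\in\mathcal K_l$, define
$$\hat C(x)=\sum_sb_s\cdot x_s+\sum_lh_l(z_l(x)),\qquad \Phi(b,h)=\sum_s\sum_{x\in X_s}|\partial_s\hat C(x)-Y_{s,x}|.$$
Thus $\Phi$ is the maximum, over $|\lambda_{s,x}|\le1$, of
$$\Psi(b,h,\lambda)=\sum_s\sum_{x\in X_s}\lambda_{s,x}\big(\partial_s\hat C(x)-Y_{s,x}\big).$$

Run (4) with Euclidean blocks. Pair $s$ stores $b_s$ and $\lambda_s$, and the leader of an active link stores the grid values of $2^{j_l}h_l$. The directions are the gradients of $\Psi$, with the sign reversed for $\lambda$. Terms involving $h_l$ are assigned to level $j_l$, and the other terms to level $0$.

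Controllers signal $\lambda_s$ to the leader, which signals the values $\partial_s(h_l\circ z_l)(x)$ to them. All these numbers are rounded toward zero to multiples of $\alpha$, and the directions are defined with the rounded numbers. M1 and M2 hold, since a term of level $j$ is $2^{-j}$ times a bounded bilinear form in the blocks. The averaged $b$ and $h$ define the convex model $\hat C$.

**Step 3 (solve).** Run (4) with rate blocks. The vector $b_s$ is assigned to level $0$. An active link contributes at level $j_l$ as follows. The current iterate is reported. The leader returns a subgradient of $h_l$ at $\tilde z$, rounded toward zero to a multiple $\pi$ of $\alpha$.

- If $\pi\le0$, each controller assigns $\pi/r^l$ to its paths containing $l$, and zero to the others.
- If $\pi>0$, it assigns $-\pi/r^l$ to its paths avoiding $l$, and zero to the others.

On directions within the simplex, either vector acts as $\pi\nabla_sz_l$.

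To check M1, note that $h_l$ has range at most $D_l$. If $\pi\le0$, then $|\pi|\tilde z\le D_l$, while $x_{sp}/r^l\le z_l\le2\tilde z$ on paths containing $l$. Each contribution therefore satisfies $x_{sp}|g_p|\le2D_l$. The case $\pi>0$ is symmetric. Call the average iterate $\bar x$.

**Step 4 (move).** Each pair replaces $\hat x_s$ by $(\hat x_s+\bar x_s)/2$.

The output is the final $\hat x$.

**Proposition 1.** *There is an absolute constant $c$ such that, under A1–A3 and for every $T\ge2$, a suitable choice of $J$ gives a message-free algorithm that uses at most $T$ periods and satisfies*
$$\mathbf E\,C(\hat x)-C^*\le n\,\frac{(\Delta\log_2T)^c}{\sqrt T}.$$
*Running it for $\lceil T^{2/3}\rceil$ periods and then keeping its output gives*
$$\mathbf E\sum_{t=1}^T\big(C(x(t))-C^*\big)\le n(\Delta\log_2T)^c\,T^{2/3}.$$

**Proof.** See Appendix II. □

Neither power of $T$ can be improved by allowing communication.

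**Proposition 2.** *For every even $n$ there is a network satisfying A2 with $\Delta=4$ and having the following property under independent standard Gaussian noise. For every $T$ and every algorithm, even one that sees all measurements and sets all rates, some costs satisfying A1 give*
$$\mathbf E\,C(\hat x)-C^*\ge\frac n{16\sqrt T},$$
*and some costs satisfying A1 give*
$$\mathbf E\sum_{t=1}^T\big(C(x(t))-C^*\big)\ge\frac{nT^{2/3}}{16}.$$

**Proof.** See Appendix III. □

## 4. Implementation issues

The monitoring architecture of [2] supplies all the feedback that is needed. A source never receives a link load or an individual link cost from the monitors. Every demand is carried in full in every period, even after a decoding error.

The coloring, leaders and test points are installed together with the paths. After that, the work of a pair depends only on $\Delta$ and $T$. We have not optimized this work or the exponent $c$, and we make no claim of practical superiority over SPSA at moderate horizons. Signals and probes move traffic over its whole feasible range, and the second bound of Proposition 1 includes the cost of doing so.

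## 5. Conclusion

For fixed convex costs, bounded link sharing and comparable demands, partial costs are enough to route at the optimal statistical rate, up to logarithmic factors and independently of network size. Given a shared configuration, clock and random numbers, messages can improve the worst-case rate by at most such factors. It remains open whether the same holds without the shared information, and what the best dependence on $\Delta$ is.

## Appendix I. Proofs of Lemmas 1–4

**Proof of Lemma 1.** The sender's three rate vectors are equally spaced on a line, and $\Lambda_s-f_l\circ z_l$ is convex. Hence
$$\gamma\ge\frac1{2(M-1)}\sum_{i=1}^{M-1}\Big[f_l\big(\tfrac{i-1}M\big)-2f_l\big(\tfrac iM\big)+f_l\big(\tfrac{i+1}M\big)\Big]=\frac{-f_l(1/M)-f_l(1-1/M)}{2(M-1)}.$$
Concavity gives $-f_l(z)\ge\delta_l\min\{z,1-z\}$. Thus $\gamma\ge\delta_l/M^2$. □

**Proof of Lemma 2.** Let $l'\in L^o$ be a link of the original network that has nonconstant load and is not parallel to $l$. We first find $v\in V$, with at most four nonzero entries, all equal to $\pm1$, that changes the load of $l'$.

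Suppose two paths of one pair agree on whether they contain $l$ but disagree on $l'$. Then we move one unit between them. Otherwise, every controller of $l'$ controls $l$. For each $s\in S_l$, moving one unit onto $l$ then changes the load of $l'$ by a well-defined amount $t_s\in\{0,\pm1\}$. If all $t_s$ were equal, $l'$ would be constant or parallel to $l$. So we may take $t_s\ne t_{s'}$ and make opposite moves at $s$ and $s'$.

The change in load is a nonzero integer and $\|v\|_2\le2$. The projection of the incidence vector of $l'$ onto $V$ therefore has squared norm at least $1/4$.

The space $V$ is the orthogonal sum of its parts on the controllers and on the other neighbors. Without truncation of $G$, the load of $l'$ is thus Gaussian. Its mean $\nu(z)$ is affine, with slope at most $\Delta$ in absolute value. Its variance is
$$\kappa(z)=\sigma^2\big(A_1z^2(1-z)^2+A_2\big),\qquad A_1,A_2\ge0,\quad A_1+A_2\ge\tfrac14.$$

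Extend $C_{l'}$ by zero outside its feasible interval. Its expected value is
$$\int C_{l'}(y)\,(2\pi\kappa(z))^{-1/2}\exp\Big(-\frac{(y-\nu(z))^2}{2\kappa(z)}\Big)\,dy. \tag{6}$$
For real $z_0\in(0,1)$ and complex $z$ with $|z-z_0|\le\rho z_0(1-z_0)$, we have
$$|\kappa(z)/\kappa(z_0)-1|\le5\rho\le\tfrac14,\qquad |\nu(z)-\nu(z_0)|\le\sqrt{\kappa(z_0)}.$$
After substituting $y=\nu(z_0)+t\sqrt{\kappa(z_0)}$, the integrand is bounded by an absolute constant times $\exp(-t^2/3+2|t|)$. So (6) is holomorphic on this disc and bounded there by an absolute constant.

Let $R_l$ be the sum of the functions (6), the costs of the constant links in $L^o$, and the chord subtracted in defining $f_l$. Cauchy's estimates give $R_l\in\mathcal A$ with $B=O(\Delta)$.

The vector $G$ has at most $\Delta^3$ coordinates, so it is truncated with probability at most $2\Delta^3e^{-\tau^2/2}=\alpha/(2\Delta)$. Truncation changes the mean by at most $\alpha/2$, and the reading adds at most $\alpha/2$. □

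**Proof of Lemma 3.** Taylor's theorem, with remainder at most $2B\,2^{-m-1}\le\alpha$, gives the following fact.

**(T)** For every $z\in(0,1)$, each function in $2\mathcal A$ is within $\alpha$ of a polynomial of degree at most $m$ on the interval $|z'-z|\le\rho z(1-z)/4$.

We can cover $I$ by $O(\rho^{-1}\log(\Delta/\alpha))$ such intervals. Hence there is a space $\mathcal Q$ of piecewise polynomials, of dimension at most $K$, that approximates every member of $2\mathcal A$ within $\alpha$ on $I$.

Let $W_s$ be spanned by the functions $x_{sp}-x_{sp}^0$ and $\partial_s(Q\circ z_l)$, where $Q\in\mathcal Q$ and $s\in S_l$. This is a space of bounded functions on $\Theta^\alpha$, of some dimension $d\le K$. Fix a basis. Choose $d$ points $X_s$ at which the absolute determinant of the evaluation matrix is at least half its supremum, as for a barycentric spanner [19]. Cramer's rule gives
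$$\sup|w|\le2\sum_{x\in X_s}|w(x)|\qquad(w\in W_s).$$

The function $\partial_sN$ is within $2\Delta\alpha$ of a member of $W_s$. Therefore
$$\sup|\partial_sN|\le2\sum_{x\in X_s}|\partial_sN(x)|+K\alpha.$$
Changing $x$ into $x^0$ one pair at a time and adding these bounds proves the lemma. □

**Proof of Lemma 4.** Let $\hat g(k)=g_j(k)/q_j$, where $j$ is the level drawn. This is the estimate that error-free signalling would deliver. Given the past, its mean is $g(k)$. Since $q_j\ge\frac34\,4^{-j}$, M1 gives
$$\mathbf E\|\hat g(k)\|_{w(k)}^2\le\tfrac43K_0^2(J+1),\qquad \|\hat g(k)\|_{w(k)}\le\frac{4K_0}{3\alpha}. \tag{7}$$

Put $a=\alpha/(4K_0)$. If the owner decodes correctly, the optimality condition for (4) bounds $a\langle\hat g(k),w(k)-v\rangle$ by
$$\mathcal D(v,w(k))-\mathcal D(v,w(k+1))+\sup_{w'}\big\{a\langle\hat g(k),w(k)-w'\rangle-\mathcal D(w',w(k))\big\}.$$
The supremum is at most $a^2\|\hat g(k)\|_{w(k)}^2$. This is clear for a Euclidean block. For a rate block, the supremum over the positive orthant is $\sum_p(t_p-\ln(1+t_p))$, where $t_p=aw_p(k)\hat g_p(k)$. By (7), $|t_p|\le1/3$, so each term is at most $t_p^2$.

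Let $\mathcal B$ be the event that the owner controls an unsound link. By (2), $\Pr(\mathcal B)\le K\alpha^3$. In all cases $|\langle\hat g(k),w(k)-v\rangle|\le K\alpha^{-2}$, by (7) and the lower bound on the rates. Since $\mathcal D(v,w(1))\le K$, summation gives
$$\max_v\ \alpha^2\sum_k\langle\hat g(k),w(k)-v\rangle\le K\alpha+a\alpha^2\sum_k\|\hat g(k)\|_{w(k)}^2+K\alpha^{-2}\mathbf 1_{\mathcal B}.$$
The right side has expectation at most $K\alpha$.

For $v$ determined before the run, replacing $\hat g$ by $g$ does not change the expectation. For the maximum over a Euclidean block, the replacement costs at most
$$K\alpha^2\,\mathbf E\Big\|\sum_k\big(g(k)-\hat g(k)\big)\Big\|_2\le K\alpha,$$
by (7) and the orthogonality of martingale differences. □

## Appendix II. Proof of Proposition 1

We first show that agreement on the grid gives a small relative error elsewhere. Fix $\hat z\in I$, and for a convex $f$ put
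$$H_f(u)=f(\hat z)+f(\hat z+u)-2f(\hat z+u/2)\ge0.$$
Between $\hat z$ and $\hat z+u$, the function $f$ lies at most $H_f(u)$ below its chord. Indeed, the gap is concave and nonnegative, so its maximum is at most twice its value at the midpoint.

A *cell* of a grid is the closed interval between two consecutive grid points.

**Lemma 5.** *Let $Z\subset I$ be a finite grid such that each $z\in I$ lies in a cell of length at most $\eta(|z-\hat z|+2\alpha^2)$. Let $f,h:[0,1]\to[-12\Delta^4,0]$ be convex. Suppose that $N\in2\mathcal A$ and $|h-f-N|\le2\alpha$ on $Z$. Then, whenever $\hat z+2u\in I$,*
$$(h-f-N)(\hat z+u)\le\tfrac1{100}\big(H_f(2u)+H_h(u)\big)+K\alpha. \tag{8}$$

**Proof.** Put $z=\hat z+u$. All three functions are $K/\alpha$-Lipschitz on $I$. If $|u|<\alpha^2$, there is a grid point within $3\eta\alpha^2$ of $z$, and (8) follows.

By symmetry, assume now that $u\ge\alpha^2$. Every point of $[\hat z,z]$ lies in a cell of length at most $3\eta u$. Let $[z_-,z_+]$ be such a cell containing $z$. Write $\mathrm{lin}\,f$ for the value at $z$ of the linear interpolant of $f$ at $z_\pm$. Convexity of $h$ gives
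$$h(z)\le\mathrm{lin}\,f+\mathrm{lin}\,N+2\alpha. \tag{9}$$

Subtract from $f$ its chord over $[\hat z,\hat z+2u]$. On the middle half of this interval, the slopes of the difference are at most $2H_f(2u)/u$ in absolute value. Hence
$$\mathrm{lin}\,f-f(z)\le6\eta H_f(2u)\le H_f(2u)/200. \tag{10}$$

The point $z$ is at distance at least $u$ from both $0$ and $1$, so $z(1-z)\ge u/2$. By (T), $N$ is within $\alpha$ of a polynomial $Q$ of degree at most $m$ on $W=[z-\rho u/8,\,z_+]$.

Let $\ell$ be the chord of $h$ over $[\hat z,z]$ minus the chord of $f$ over $[\hat z,\hat z+2u]$, and put $q=Q-\ell$. At the grid points in $[z-\rho u/8,z]$,
$$|q|\le H:=H_f(2u)+H_h(u)+3\alpha.$$
Every point of $W$ is within $3\eta u$ of one of these grid points.

Markov's polynomial inequality states that $\sup_W|q'|\le2m^2\sup_W|q|/|W|$. Over a distance $3\eta u$, the polynomial therefore changes by at most
$$\frac{48m^2\eta}{\rho}\sup_W|q|\le\frac1{400}\sup_W|q|.$$
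It follows that $\sup_W|q|\le2H$, and then that
$$\mathrm{lin}\,N-N(z)\le2\alpha+H/200.$$
Together with (9) and (10), this proves (8). □

We analyze the algorithm as if it always ran to completion, and impose the time limit at the end. Let $U$ be the number of faulty pairs, and put $\mathcal E=\alpha n+U$. At most $\Delta U$ links are unsound, and $\mathbf E\,\mathcal E\le K\alpha n$ by (2). Each fault will be charged only to nearby terms, so no union bound over the network is needed. Fix a stage.

**The fit is good.** For a sound active link, the piecewise linear interpolant of $f_l$ belongs to $\mathcal K_l$, by (3) and Lemma 2. For a sound inactive link, $|f_l|\le K\alpha$. Take these interpolants, arbitrary members of the other sets $\mathcal K_l$, and $b=b^*$. The grids contain all test loads, and each faulty pair affects at most $K$ terms of $\Phi$, each by at most $K$. Hence $\min\Phi\le K\mathcal E$.

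The function $\Psi$ is affine in $(b,h)$ and affine in $\lambda$. The duality gap of the average iterates is therefore at most the sum of the maximal regrets of the blocks, plus $K\alpha n$ for rounding. There are at most $(\Delta+2)n$ blocks. By Lemma 4, the fitted model satisfies
$$\mathbf E\,\Phi\le K\alpha n. \tag{11}$$

**The analytic errors nearly cancel.** For a sound active link, (5) and Lemma 2 give $N_l\in2\mathcal A$ with $|h_l-f_l-N_l|\le2\alpha$ on $Z_l$. For every other link put $N_l=0$. Then $|h_l-f_l|$ is at most $K\alpha$ everywhere for a sound inactive link, and at most $K$ for an unsound link. Define
$$N(x)=\sum_s(b_s-b_s^*)\cdot x_s+\sum_lN_l(z_l(x)).$$
By (1),
$$\hat C-C-N=\sum_l(h_l-f_l-N_l)\circ z_l. \tag{12}$$
Applying $\partial_s$ at the test points gives $\sum_s\sum_{x\in X_s}|\partial_sN(x)|\le\Phi+K\mathcal E$. By Lemma 3, the oscillation of $N$ on $\Theta^\alpha$ is at most $4\Phi+K\mathcal E$.

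**The model is nearly minimized.** Each $h_l$ is $K/\alpha$-Lipschitz on $I$. The number $\pi$ defined in Step 3 at load $z$ therefore satisfies
$$h_l(z)-h_l(z')\le\pi(z-z')+K\alpha\qquad(z'\in I).$$
Sum over the links and iterations. Apply Lemma 4 with a minimizer of $\hat C$ over $\Theta^\alpha$, which is determined before Step 3. By convexity of $\hat C$, the quantity
$$e'=\hat C(\bar x)-\min_{\Theta^\alpha}\hat C\ge0$$
satisfies $\mathbf E\,e'\le K\alpha n$.

**The excess cost contracts.** Let $\hat x$ be the point at the start of the stage, and put
$$\phi=C-C(\hat x),\qquad \psi=\hat C-\hat C(\hat x),\qquad \Gamma=-\min_{\Theta^\alpha}\phi,\qquad \hat\Gamma=-\min_{\Theta^\alpha}\psi.$$
For $x\in\Theta^\alpha$, write $x'=(\hat x+x)/2$ and $x''=(\hat x+x')/2$.

Apply Lemma 5 to every sound active link, with $\hat z=z_l(\hat x)$ and $\hat z+2u_l=z_l(x)$. The grid of Step 1 satisfies its hypothesis. For a sound inactive link (8) is trivial, and for an unsound link it holds with $K$ in place of $K\alpha$. Linear terms cancel in second differences, so
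$$\sum_lH_{f_l}(2u_l)=\phi(x)-2\phi(x')\le\phi(x)+2\Gamma,$$
$$\sum_lH_{h_l}(u_l)=\psi(x')-2\psi(x'')\le\psi(x')+2\hat\Gamma.$$

Lemma 5 also applies with $f_l$ and $h_l$ exchanged and $N_l$ negated. Taking $u=0$ in both versions shows that (12) has absolute value at most $K\mathcal E$ at $\hat x$.

Now sum (8), using the bound on the oscillation of $N$ and the inequality $\phi(x')\le\phi(x)/2$. With $e=4\Phi+K\mathcal E$, we obtain
$$0.99\,\psi(x')\le0.51\,\phi(x)+0.02(\Gamma+\hat\Gamma)+e. \tag{13}$$
The exchanged version gives
$$0.99\,\phi(x')\le0.51\,\psi(x)+0.02(\Gamma+\hat\Gamma)+e. \tag{14}$$

In (13), let $x$ minimize $\phi$. Since $\psi(x')\ge-\hat\Gamma$, we get $\hat\Gamma\ge0.48\,\Gamma-e$. In (14), take $x=\bar x$, so that $\psi(x)=e'-\hat\Gamma$ and $x'$ is the next value of $\hat x$. This gives $\phi(x')\le-0.2\,\Gamma+2e+e'$. By (11),
$$\mathbf E\,\Gamma_{\rm next}\le0.8\,\mathbf E\,\Gamma+K\alpha n.$$
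Initially $\Gamma\le\Delta n$, and $0.8^{4J}\le\alpha$. Including the loss from restricting to $\Theta^\alpha$, the output satisfies
$$\mathbf E\,C(\hat x)-C^*\le K\alpha n. \tag{15}$$

**Duration.** The initialization and all executions of Step 1 take $K\alpha^{-2}$ periods. The $8J$ multilevel runs take at most $K\alpha^{-2}Y$ periods, where $Y$ is the sum of $4^{j-J}$ over all the levels drawn.

The summands of $Y$ are independent and lie in $[0,1]$, and $\mathbf EY\le8J(J+1)$. Hence $\mathbf E\exp(Y)\le\exp(16J(J+1))$, and
$$\Pr\big(Y>16J(J+1)+J\big)\le\alpha.$$
We may therefore stop at a fixed time $K\alpha^{-2}$ and output the current $\hat x$. This adds at most $\alpha\Delta n$ to (15).

Choose the largest $J$ for which this time bound is at most $T$. Then $J\le\log_2T$ and $\alpha\le(\Delta\log_2T)^{O(1)}/\sqrt T$, which proves the first claim. If no such $J$ exists, then $T\le\Delta^{O(1)}$, and the claim follows from $C-C^*\le\Delta n$.

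For the second claim, charge $\Delta n$ to each of the first $\lceil T^{2/3}\rceil$ periods, apply the first claim to the remaining periods, and enlarge $c$. □

## Appendix III. Proof of Proposition 2

Take $n/2$ disjoint copies of the following network with two unit demands. Pair 1 has the paths $\{l_1,l_3,l_4\}$ and $\{l_0\}$. Pair 2 has the paths $\{l_2,l_4\}$ and $\{l_3\}$. (Adding connecting links of zero cost realizes these sets as paths in a graph, with a larger constant $\Delta$.)

Let $u,v$ be the rates on the two first paths. For $|\theta|\le1/4$, give $l_0,\dots,l_4$ the respective costs
$$0,\qquad \tfrac12-2\theta u,\qquad \tfrac12-2\theta v,\qquad |u-v|,\qquad \tfrac12+\theta(u+v).$$
These satisfy A1, since the load of $l_3$ is $1+u-v$. The partial costs are
$$\Lambda_1=1+|u-v|+\theta(v-u),\qquad \Lambda_2=1+|u-v|+\theta(u-v).$$
For $\theta=\pm\vartheta$, the excess costs of the copy are
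$$e_+=|u-v|+\vartheta(2-u-v),\qquad e_-=|u-v|+\vartheta(u+v).$$
Both are nonnegative, and $e_++e_-\ge2\vartheta$.

Give the copies independent uniform signs. Fix one copy and condition on the other signs. By the chain rule, the relative entropy between the two laws of the entire history is
$$4\vartheta^2\,\mathbf E_+\sum_t(u(t)-v(t))^2\le4\vartheta^2A,\qquad A:=\mathbf E_+\sum_t|u(t)-v(t)|\le T.$$
If $4\vartheta^2A\le1/4$, Pinsker's inequality bounds the total variation distance by $1/2$. Any assignment computed from the history then has excess cost at least $\vartheta/2$ in this copy, on average over its sign.

Taking $\vartheta=1/(4\sqrt T)$ gives an average final excess of at least $1/(8\sqrt T)$ per copy.

Next take $\vartheta=T^{-1/3}/4$. If $A\le T^{2/3}$, the same argument gives an average cumulative excess of at least $T^{2/3}/8$. If $A>T^{2/3}$, the term $|u-v|$ in $e_+$ alone gives at least $T^{2/3}/2$.

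Summing over the copies proves each bound on average over the signs, and hence for some choice of signs. □
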